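# Lifted Marginal Polytopes of Semi-Transitive Networks: Universality and Undecidability in the Large-Domain Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The renaming group reduces MAP inference in a Markov logic network to linear optimization over a lifted polytope whose dimension does not grow with the domain. Bui, Huynh and Riedel bounded this polytope by lifted cycle constraints, and found the bound nearly exact on a model built from the semi-transitive formula $p(x,y)\Leftrightarrow p(y,z)$. We study networks consisting only of formulas $p(x,y)\Leftrightarrow q(y,z)$ over several binary predicates, without evidence, as the domain size tends to infinity. We characterize the coordinate projections of their sets of optimal lifted marginals, for integer weights: they are exactly the nonempty, convex, effectively closed subsets of a unit cube. For a sufficiently large fixed number of predicates, it is undecidable whether a linear inequality is valid in the limit. Hence no computable hierarchy of domain-independent linear or semidefinite relaxations converges finitely for all weights. Moreover, no algorithm that halts on all weights approximates limiting marginal probabilities to within any constant less than $1/2$. In terms of graph limits, the undecidability phenomenon of Hatami and Norine already occurs for directed paths with two labeled edges.

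## 1 Introduction

Lifted variational inference replaces the marginals of a graphical model by one variable per orbit of a symmetry group. Bui, Huynh and Riedel [3] developed this principle and applied it to the local and cycle relaxations of MAP inference; tighter linear relaxations were lifted later [20]. For a Markov logic network (MLN), the number of orbits is bounded independently of the domain size. The test case of [3] is a *semi-transitive* model, a directed 2-star model, on which lifted cycle constraints almost attain the true optimum. One may therefore hope that, at least for such simple formulas, better lifted constraints would give exact inference in the limit of large domains.

In this paper, we show that this is impossible once the semi-transitive formula may relate different predicates. With one predicate and no evidence, the cycle relaxation is exact. With two, no fixed level of the Sherali–Adams hierarchy is asymptotically exact. With enough predicates, the optimal lifted marginals can project onto any nonempty convex subset of a unit cube whose complement can be enumerated by a program (Theorem 4.1). For one fixed list of formulas, neither upper nor lower bounds on the limiting MAP value can be decided from the weights. For the same list, no always-halting algorithm predicts limiting marginals with a better error guarantee than the constant guess $1/2$ (Theorem 4.2 and Corollary 4.3).

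Earlier lower bounds for lifted inference concern running time at a given domain size, under complexity assumptions [1, 12]. The closest is due to Kuželka and Wang [14]. They give a fixed list of formulas for which membership in the lifted polytope cannot be tested in time polynomial in the domain size, unless ETIME = NETIME. These constructions use logical formulas to describe a computation. Our formulas have two atoms, and all of the computation lies in the weights.

Undecidability of linear inequalities between subgraph densities is a theorem of Hatami and Norine [10], with later versions for weighted graphs [2] and tournaments [4]. Those reductions use patterns that contain cycles and grow with the instance. A recent preprint [23] exhibits four fixed graphs whose cone of logarithmic densities is not semialgebraic. Cooper, Král' and Martins [5] proved that density constraints are universal in a different sense. To our knowledge, no result of either kind was known for patterns with two edges. The difficulty is that such patterns see only second moments of degrees. We show that these moments can constrain the entire degree distribution tightly enough to store a computation in it.

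Sections 3–5 state the results, Sections 6 and 7 describe the construction, and Section 9 contains the proofs.

## 2 Background on Distributions and Computability

For a probability law $\nu$ on $[0,1]$, let $S_\nu(u)=\nu((u,1])$ be its survival function. Let $\nu^\downarrow$ be the nonincreasing function on $[0,1]$ that has law $\nu$ under Lebesgue measure. For a random variable $\xi$ we write $\mathcal L(\xi)$, $S_\xi$ and $\xi^\downarrow$. The Wasserstein distance is
$$\Delta(\nu,\nu')=\int_0^1|S_\nu-S_{\nu'}|=\int_0^1|\nu^\downarrow-\nu'^\downarrow|=\min\mathbb E|\xi-\xi'|,$$
where the minimum is over couplings. It metrizes weak convergence.

The *conjugate* $\nu^*$ is the law with $(\nu^*)^\downarrow=S_\nu$. It is the continuous analogue of the conjugate of an integer partition. Up to null sets, the regions under $S_\nu$ and $\nu^\downarrow$ are mirror images in the diagonal. Thus $\nu^{**}=\nu$, and conjugation preserves $\Delta$. Directly from the definition, for $0<\lambda<1$,
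$$\mathrm{Bernoulli}(c)^*=\delta_c,\qquad \mathcal L(\lambda\xi)^*=(1-\lambda)\delta_0+\lambda\,\mathcal L(\xi)^*.\tag{2.1}$$

A set $D\subseteq\mathbb R^d$ is *effectively closed* if its complement is the union of a computable sequence of open boxes with rational corners. A problem is *$\Pi_1$-complete* if it is many-one equivalent to the complement of the halting problem. We use two classical facts.

- (Kleene) No algorithm that halts on all inputs separates the programs that output $0$ from the programs that output $1$.
- (Tarski) The first-order theory of the real field is decidable, and projections of semialgebraic sets are semialgebraic.

We write $\|\cdot\|$ for the $L^2$ norm. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the fixed system of constraints or machine under discussion. Probability spaces may always be enlarged by independent uniform variables.

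## 3 Semi-Transitive Networks

### 3.1 The Lifted Polytope and Its Limit

**Definition 3.1.** The *semi-transitive network* with $K$ binary predicates and weight matrix $w\in\mathbb R^{K\times K}$ has, for each ordered pair $(p,q)$ of predicates, the formula
$$w_{pq}:\qquad x\ne y\wedge x\ne z\wedge y\ne z\ \Rightarrow\ \big(p(x,y)\Leftrightarrow q(y,z)\big).$$

For $K=1$ this is the first formula of the experimental model in [3, Section 9]. For every $K$ the ground model has binary variables and pairwise features, which is the setting of the algorithms of [3].

A *world* $\omega$ on $[n]$, $n\ge3$, assigns truth values to the ground atoms. Let $\mu_{pq}(\omega)$ be the fraction of triples of distinct objects $(x,y,z)$ for which $p(x,y)$ and $q(y,z)$ agree. The probability of $\omega$ is proportional to
$$\exp\big(n(n-1)(n-2)\langle w,\mu(\omega)\rangle\big).$$
The nonconstant groundings of each formula form one orbit of the renaming group. As in [3, Theorem 4.4], the lifted polytope is therefore
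$$\mathcal M_n=\operatorname{conv}\{\mu(\omega):\omega\text{ a world on }[n]\}\subseteq[0,1]^{K\times K}.$$
It is also called a relational marginal polytope [15].

The vector $\mu(\omega)$ is the average of the vectors of the restrictions of $\omega$ to subsets of any fixed size at least $3$. Hence $\mathcal M_3\supseteq\mathcal M_4\supseteq\cdots$. Put
$$\mathcal M_\infty=\bigcap_n\mathcal M_n,\qquad v_n(w)=\max_{\mu\in\mathcal M_n}\langle w,\mu\rangle\quad(3\le n\le\infty).$$
Thus $v_n(w)$ is the normalized MAP value. The *optimal face* $F(w)$ is the set of maximizers of $\langle w,\cdot\rangle$ on $\mathcal M_\infty$.

### 3.2 Kernels and Degrees

A *kernel* $W$ consists of a probability space $\Omega$ and, for each predicate, a measurable function $p:\Omega^2\to[0,1]$. Its *degrees* are the random variables
$$\mathrm{out}_p(x)=\int p(x,y)\,dy,\qquad \mathrm{in}_p(y)=\int p(x,y)\,dx.$$
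Define
$$\mu_{pq}(W)=\mathbb E\big[\mathrm{in}_p\,\mathrm{out}_q+(1-\mathrm{in}_p)(1-\mathrm{out}_q)\big].$$
The next proposition is an instance of the standard sampling argument for graph limits [17].

**Proposition 3.2.**

1. $\mathcal M_\infty$ is the closed convex hull of the vectors $\mu(W)$.
2. $0\le v_n(w)-v_\infty(w)\le\frac3n\sum_{p,q}|w_{pq}|$.
3. Let $m_n$ be the vector $\mu(\omega)$ of a MAP world on $[n]$, or the expectation of $\mu(\omega)$ under the network. Every accumulation point of $(m_n)$ lies in $F(w)$.

So the limiting value can be approximated to any precision, and the face $F(w)$ constrains both MAP and marginal inference on large domains.

## 4 Universality and Undecidability

We first determine what the optimal faces can look like.

**Theorem 4.1.** For a set $D\subseteq[0,1]^d$, the following are equivalent.

1. For some $K$ and some integer matrix $w$, the set $D$ is the projection of $F(w)$ onto $d$ of the coordinates.
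2. $D$ is nonempty, convex and effectively closed.

**Example.** The set $\{(s,u)\in[0,1]^2:u\ge e^{-s}\}$ satisfies (2) and is not semialgebraic. Hence $\mathcal M_\infty$ is not semialgebraic for large $K$. No linear or semidefinite program describes it, even with auxiliary variables and real coefficients. Another admissible set is $[0,\gamma]$, where $\gamma\in(0,1)$ is the uncomputable limit of a computable decreasing sequence of rationals. Thus the largest optimal value of a single lifted marginal can be an uncomputable number.

We next fix the formulas and let only the weights vary.

**Theorem 4.2.** There is a number $K$ of predicates, two of them named $o$ and $p$, for which the following hold. The inputs are a matrix $w\in\mathbb Z^{K\times K}$ and, in (1) and (2), an integer $c$.

1. Deciding whether $v_\infty(w)\ge c$, or equivalently whether $v_n(w)\ge c$ for all $n$, is $\Pi_1$-complete.
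2. Deciding whether $\langle w,\mu\rangle\le c$ is valid on $\mathcal M_\infty$ is $\Pi_1$-complete.
3. No algorithm halts on every $w$ and, for $j\in\{0,1\}$, returns $j$ whenever $\mu_{op}=j$ throughout $F(w)$.

**Corollary 4.3.** For this $K$ and any $\varepsilon<1/2$, no algorithm that halts on every integer matrix $w$ performs either of the following tasks.

1. Return a rational point within $\ell_\infty$-distance $\varepsilon$ of $F(w)$.
2. Return a rational number within $\varepsilon$ of $\lim_{n\to\infty}\Pr[o(1,2)\Leftrightarrow p(2,3)]$ whenever this limit exists.

**Remark.** The constant is optimal, since answering $1/2$ achieves $\varepsilon=1/2$. The requirement of halting on all inputs matters in Theorem 4.2(3). If $\mu_{op}$ is promised to equal $0$ throughout $F(w)$ or $1$ throughout $F(w)$, one can refine outer approximations of $F(w)$ until the answer appears. The theorem implies that the domain size needed for this has no computable bound.

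The direction of the predicates is essential.

**Proposition 4.4.** If all predicates are required to be symmetric, the limit of the lifted polytopes is
$$\operatorname{conv}\big\{\big(d_pd_q+(1-d_p)(1-d_q)\big)_{p,q}:d\in[0,1]^K\big\}.$$
In that case the problems in Theorem 4.2(1) and (2) are decidable.

## 5 Limits of Lifted Outer Bounds

### 5.1 Local, Cycle and Sherali–Adams Relaxations

Call an outer bound on the ground marginal polytope *$k$-local* if it contains every pseudomarginal vector that extends to a consistent family of distributions on all sets of at most $k$ ground atoms. LOCAL is 2-local, and each fixed Sherali–Adams level is $k$-local for some $k$.

CYCLE is 3-local, by the standard triangulation argument. A chord splits a cycle into two shorter cycles, and each cycle inequality is the sum of inequalities for the two parts, with the chord in the odd set of exactly one of them.

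Call a world *ordered* if each predicate, on distinct arguments, is one of *false*, *true*, $x<y$ and $x>y$. Its vector $\mu$ does not depend on $n$. Let $v_{\rm ord}(w)\le v_\infty(w)$ be the best value of these $4^K$ choices.

**Proposition 5.1.** Let $k\ge2$, and let $r_n(w)$ be the normalized optimum of a $k$-local relaxation. If $v_{\rm ord}(w)<v_\infty(w)$, then
$$r_n(w)\ge v_{2k}(w)>v_\infty(w)\qquad\text{for all }n\ge2k.$$

**Example.** Let $K=1$. The cycle inequality on $p(x,y),p(y,z),p(z,x)$ lifts to $\mu_{pp}\ge1/3$. The world $x<y$ attains $1/3$, and a constant world attains $1$. So CYCLE is exact for all $n$ and all weights, in agreement with the experiments of [3].

Now let $K=2$, with objective $\mu_{pq}-\mu_{qp}$. Every ordered world has value $0$. Take a set $B\subseteq\Omega$ of measure $1/2$, and put $p(x,y)=\mathbb 1[y\in B]$ and $q(x,y)=\mathbb 1[x\in B]$. This kernel has value $1/2$. Hence no $k$-local relaxation with fixed $k$ is asymptotically exact.

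### 5.2 Arbitrary Hierarchies

Proposition 5.1 leaves room for constraints of other kinds, such as semidefinite ones. Theorem 4.2 applies to these too.

**Corollary 5.2.** Let $K$ be as in Theorem 4.2. Let $O_1,O_2,\ldots\supseteq\mathcal M_\infty$ be sets given by a computable sequence of first-order formulas over the real field with rational coefficients. There is an integer matrix $w$ such that
$$\sup_{\mu\in O_k}\langle w,\mu\rangle>v_\infty(w)\qquad\text{for every }k.$$

## 6 Constraining the Degree Distribution

### 6.1 Path Functionals

It is convenient to work with the statistics
$$t_p=\mathbb E[\mathrm{out}_p]=\mathbb E[\mathrm{in}_p],\qquad t_{pq}=\mathbb E[\mathrm{in}_p\,\mathrm{out}_q].$$
Let $\mathcal P$ be the closed convex hull of the vectors $t(W)$. A *path functional* is an affine function of $t$ with rational coefficients. One extra predicate converts it into a semi-transitive network.

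**Proposition 6.1.** Add a predicate $o$, and define an affine map $\pi$ by
$$\pi(\mu)_p=\mu_{op},\qquad \pi(\mu)_{pq}=\tfrac12(\mu_{pq}+\mu_{op}+\mu_{oq}-1).$$
From a path functional $L$ one can compute an integer matrix $w$ and an integer $c$ such that $c-v_\infty(w)$ is a positive multiple of $\min_{\mathcal P}L$, and $\pi(F(w))$ is the set of minimizers of $L$ on $\mathcal P$.

### 6.2 Forcing Conjugate Distributions

A path functional multiplies in-degrees only by out-degrees, so it cannot directly express a square. The following gadget supplies each degree in both forms. It also forces a relation between two whole distributions.

For predicates $A,B,T$, define the path functionals
$$\begin{aligned}
G(A,B,T)&=\mathbb E[\mathrm{in}_B\,\mathrm{out}_T]+\mathbb E[(1-\mathrm{in}_T)\,\mathrm{out}_A]-\mathbb E[\mathrm{in}_A\,\mathrm{out}_B],\\
N(T)&=1-3\,\mathbb E[(1-\mathrm{in}_T)\,\mathrm{out}_T].
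\end{aligned}$$
Note that $N(T)=(3\mu_{TT}-1)/2$ measures the slack in the cycle inequality of the last example. For four predicates $R,R',T_1,T_2$, put
$$J=4\big(G(R,R',T_1)+G(R',R,T_2)+N(T_1)+N(T_2)\big),$$
$$f^+=\mathrm{out}_R,\qquad f^-=\mathrm{in}_{R'},\qquad h^+=\mathrm{out}_{R'},\qquad h^-=\mathrm{in}_R.$$

**Proposition 6.2.** Every kernel satisfies
$$J\ge\|f^+-f^-\|^2+\|h^+-h^-\|^2+\Delta\big(\mathcal L(h^-),\mathcal L(f^+)^*\big)^2.$$
Conversely, let $f,h$ be $[0,1]$-valued random variables on a common space with $\mathcal L(h)=\mathcal L(f)^*$. Then some kernel on an enlargement of that space has $J=0$, $f^\pm=f$ and $h^\pm=h$.

The ingredients are classical: the counting of triangles through degrees [9, 13], Landau's inequality for tournaments [16], and the Gale–Ryser inequality [7, 21]. Threshold structures of this kind were studied as graph limits in [6] and forced by density constraints in [18]. What we need in addition is that two-edge paths suffice, with a quadratic error bound.

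### 6.3 Systems of Distributional Constraints

**Definition 6.3.** A *system* is a finite set of variables with finitely many constraints of the following kinds.

| Constraint | Violation |
|---|---|
| $\ell(\xi_1,\dots,\xi_m)=0$, with $\ell$ rational and affine | $\mathbb E\lvert\ell(\xi_1,\dots,\xi_m)\rvert$ |
| $\xi\eta=0$ | $\mathbb E[\xi\eta]$ |
| $\mathcal L(\eta)=\mathcal L(\xi)^*$ | $\Delta(\mathcal L(\eta),\mathcal L(\xi)^*)$ |

An *assignment* interprets the variables as $[0,1]$-valued random variables on a common space. Its *violation* is the sum of the violations of the constraints. A *solution* is an assignment with violation $0$.

**Theorem 6.4.** For every system there are finitely many predicates, a path functional $H$, and for each variable $\xi$ an out-degree $\xi^+$ and an in-degree $\xi^-$, with the following properties.

1. For every kernel, $H\ge\sum_\xi\|\xi^+-\xi^-\|^2$, and the assignment $(\xi^+)$ has violation $\lesssim\sqrt H$.
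2. For every solution, some kernel has $H=0$ and $\xi^+=\xi^-=\xi$ for all variables $\xi$.

## 7 Simulating Computation by Distributions

### 7.1 Derived Constraints

Consider a condition on random variables, together with a measure of its violation. Call it *enforceable* if some system, with additional auxiliary variables, has two properties:

- every assignment satisfying the condition extends to a solution;
- for every assignment, the violation of the condition is $\lesssim$ the violation of the system.

Enforceable conditions can be used as constraints, each with fresh auxiliary variables.

For an integer $b\ge4$ and an infinite bit sequence $\alpha$, let $[\alpha]=\sum_{k\ge1}\alpha_kb^{-k}$. Let $\mathcal C$ be the Cantor set of all these codes.

**Proposition 7.1.** The following conditions are enforceable.

1. $(\xi_1,\dots,\xi_m)\in\Gamma$ almost surely, where $\Gamma\subseteq[0,1]^m$ is a nonempty finite union of rational polytopes. The violation is the expected distance to $\Gamma$.
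2. $\xi$ is almost surely constant. The violation is $\min_c\mathbb E|\xi-c|$.
3. $\mathcal L(\zeta)=(1-\lambda)\mathcal L(\xi)+\lambda\mathcal L(\eta)$, for a rational $\lambda\in(0,1)$. The violation is the distance $\Delta$ between the two sides.
4. $\xi\in\mathcal C$ almost surely. The violation is $\mathbb E\operatorname{dist}(\xi,\mathcal C)$.

### 7.2 Stack Machines

A *stack machine* has finitely many states and $r$ stacks, each holding an infinite bit sequence. In one step it reads the state and the top bits, changes state, and on each stack pushes a bit, pops a bit, or does nothing. In its halting state the configuration no longer changes. Initially the first $d$ stacks hold the inputs and the others hold zeros.

Two stacks simulate a Turing tape, so these machines can run any algorithm that reads $d$ sequences bit by bit. We take $b=2^{r+1}$ and identify sequences with their codes. Let $\tau(c)\in\mathbb N\cup\{\infty\}$ be the halting time on input $c\in\mathcal C^d$.

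Coding stacks in a Cantor set makes a step piecewise affine; this idea is due to Moore [19] and to Siegelmann and Sontag [22]. We store an entire run in one distribution, namely the law of the configuration at a geometrically distributed time. That law is the fixed point of a contraction, as in Hutchinson's treatment of self-similar measures [11].

**Theorem 7.2.** For every stack machine there are a rational $\lambda\in(0,1)$ and a system whose variables include $a_1,\dots,a_d,\chi$, such that the following hold for every $c\in\mathcal C^d$. Here $\lambda^\infty=0$.

1. Some solution has $a_i=c_i$ for all $i$, $\chi\in\{0,1\}$, and $\mathbb E\chi=\lambda^{\tau(c)}$.
2. Every assignment with violation $\varepsilon$ satisfies
$$\big|\mathbb E\chi-\lambda^{\tau(c)}\big|\lesssim\varepsilon+\sum_i\mathbb E|a_i-c_i|.$$

The constant in (2) depends on neither the input nor the running time. This uniformity is what turns non-halting into a valid linear inequality in Theorem 4.2(2).

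## 8 Conclusion

We characterized the projections of optimal faces of semi-transitive networks in the large-domain limit, and derived unconditional limits on lifted inference for them. Renaming symmetry leaves only one variable per formula, yet for a fixed large number of predicates the valid constraints on these variables cannot be enumerated. The limiting MAP value can be approximated, while the limiting marginals admit no nontrivial approximation by an always-halting algorithm. Our number of predicates comes from a universal machine and has not been optimized. We do not know whether $\mathcal M_\infty$ is semialgebraic for $K=2$.

## 9 Proofs

We first prove the results of Sections 3, 6 and 7, and then deduce those of Sections 4 and 5.

**Proof of Proposition 3.2.** Given a kernel $W$, sample $x_1,\dots,x_n$ independently from $\Omega$. Make each atom $p(i,j)$ true with probability $p(x_i,x_j)$, independently. The resulting world has $\mathbb E\mu(\omega)=\mu(W)$. So $\mu(W)\in\mathcal M_n$ for all $n$.

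Conversely, a world $\omega$ is a kernel $W$ on the uniform space $[n]$. Three independent points fail to be distinct with probability at most $3/n$, so $\|\mu(W)-\mu(\omega)\|_\infty\le3/n$. This proves (1) and (2).

For (3), we have $m_n\in\mathcal M_n$, so accumulation points lie in $\mathcal M_\infty$. A MAP world has $\langle w,m_n\rangle=v_n(w)$. In the other case, the log-partition function equals $n(n-1)(n-2)\langle w,m_n\rangle$ plus the entropy, and it is at least $n(n-1)(n-2)v_n(w)$. The entropy is at most $Kn^2\ln2$. Hence $\langle w,m_n\rangle\ge v_n(w)-O(1/n)$, and (2) completes the proof. ∎

**Proof of Proposition 6.1.** Put $\delta(\mu)=1-\mu_{oo}$, and consider a kernel $W$ that includes $o$. Complementing all predicates preserves $\mu(W)$, so we may assume $t_o\ge1/2$. In a sampled world, $o(1,2)$ and $o(3,4)$ are independent. If they differ, one of them differs from $o(2,3)$. Therefore
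$$1-t_o\le2t_o(1-t_o)\le2\delta.$$
We also have $|\mu_{op}-t_p|\le1-t_o$ and $\mu_{pq}=1-t_p-t_q+2t_{pq}$. Hence
$$\operatorname{dist}_\infty(\pi(\mu),\mathcal P)\le2\delta(\mu).$$
By convexity and continuity, this holds on all of $\mathcal M_\infty$. Conversely, setting $o\equiv1$ and taking closed convex hulls shows that each point of $\mathcal P$ is $\pi(\mu)$ for some $\mu\in\mathcal M_\infty$ with $\delta(\mu)=0$.

Let $C$ be the sum of the absolute values of the coefficients of $L$, and put $\hat L=L\circ\pi+(2C+1)\delta$. Then $\hat L\ge\min_{\mathcal P}L+\delta$ on $\mathcal M_\infty$. It follows that $\hat L$ and $L$ have the same minimum, and that $\pi$ maps the minimizers of $\hat L$ onto those of $L$. Clearing denominators turns $\hat L$ into $c-\langle w,\mu\rangle$. ∎

**Proof of Proposition 6.2.**

*Step (1): tournaments.* For a predicate $T$, define $\rho,\sigma$ by
$$\mathrm{out}_T=\rho+\sigma,\qquad 1-\mathrm{in}_T=\rho-\sigma.$$
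Then $\rho$ is the out-degree of $\tilde T(x,y)=\frac12(T(x,y)+1-T(y,x))$, which satisfies $\tilde T(x,y)+\tilde T(y,x)=1$.

Orient the pairs among three random points independently according to $\tilde T$. At most one point beats both others, so $3\,\mathbb E\rho^2\le1$. Thus
$$N(T)=1-3\,\mathbb E\rho^2+3\,\mathbb E\sigma^2\ge3\|\sigma\|^2.\tag{9.1}$$
For a measurable set $A$ we have $\int_A\rho\ge\iint_{A\times A}\tilde T=\Pr(A)^2/2$. Apply this to $A=\{f>u\}$ and integrate over $u$. For every $f:\Omega\to[0,1]$ we obtain
$$\mathbb E[f\rho]\ge\tfrac12\|S_f\|^2.\tag{9.2}$$

*Step (2): conjugate degrees.* Suppose $R:\Omega^2\to[0,1]$ has out-degree $f$ and in-degree $h$. The function $R(x,\cdot)$ lies between $0$ and $1$ and has integral $f(x)$. Hence $\int R(x,y)h(y)\,dy\le\int_0^{f(x)}h^\downarrow$. Averaging over $x$ gives $\|h\|^2\le\int_0^1S_f\,h^\downarrow$. Expanding $\|S_f-h^\downarrow\|^2$ now gives
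$$\|S_f\|^2\ge\|h\|^2+\|S_f-h^\downarrow\|^2\ge\|h\|^2+\Delta(\mathcal L(h),\mathcal L(f)^*)^2.\tag{9.3}$$
By transposing $R$, the same holds with $f$ and $h$ exchanged.

*Step (3): the lower bound.* Let $\rho_i,\sigma_i$ belong to $T_i$. Then
$$G(R,R',T_1)=\mathbb E[(f^++f^-)\rho_1]+\mathbb E[(f^--f^+)\sigma_1]-\mathbb E[h^+h^-].$$
Apply (9.2) to $f^+$ and $f^-$. Then apply (9.3) to the degrees $(f^+,h^-)$ of $R$ and the degrees $(f^-,h^+)$ of $R'$. This yields
$$G(R,R',T_1)\ge\tfrac12\|h^+-h^-\|^2+\tfrac12\Delta(\mathcal L(h^-),\mathcal L(f^+)^*)^2-\|f^+-f^-\|\,\|\sigma_1\|.$$
In the same way,
$$G(R',R,T_2)\ge\tfrac12\|f^+-f^-\|^2-\|h^+-h^-\|\,\|\sigma_2\|.$$
Add these two inequalities and (9.1) for $T_1$ and $T_2$. Using $uv\le u^2/4+v^2$ on the two negative terms proves the bound on $J$.

*Step (4): attainment.* After enlarging the space, there are uniform variables $U,V$ with $f=f^\downarrow(U)$ and $h=h^\downarrow(V)$ almost surely. They are obtained by taking quantiles and breaking ties at random. Define
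$$R(x,y)=R'(y,x)=\mathbb 1[V(y)<f(x)],$$
$$T_1(x,x')=\mathbb 1[U(x)>U(x')],\qquad T_2(y,y')=\mathbb 1[V(y)>V(y')].$$
Then $f^\pm=f$ and $h^\pm=S_f(V)=h$ almost surely. Also $N(T_1)=1-3\,\mathbb EU^2=0$, and likewise $N(T_2)=0$.

Finally, we have the identity
$$G(A,B,T)=\iiint\Big(T(x,x')B(y,x)\big(1-A(x',y)\big)+\big(1-T(x,x')\big)\big(1-B(y,x)\big)A(x',y)\Big),$$
because the cubic terms on the right cancel. Almost surely, $T_1(x,x')=1$ implies $R(x,\cdot)\le R(x',\cdot)$, and $T_1(x,x')=0$ implies the reverse inequality. So the integrand for $G(R,R',T_1)$ vanishes. The predicate $T_2$ orders the rows of $R'$ in the same way, so $G(R',R,T_2)=0$. ∎

**Proof of Theorem 6.4.** We first normalize the system. Replace each constraint $\mathcal L(\eta)=\mathcal L(\xi)^*$ by fresh variables $f,h$ and the constraints
$$f=\xi,\qquad h=\eta,\qquad \mathcal L(h)=\mathcal L(f)^*.$$
Give each original variable a fresh partner, constrained only to have the conjugate law. Solutions extend to the new system. Since conjugation is an isometry, the old violation is at most the new one. The variables now form disjoint pairs $(f,h)$, and the conjugacy constraints are exactly one for each pair.

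Give each pair its own four predicates, degrees $f^\pm,h^\pm$ and functional $J$ from Proposition 6.2. Write $\boldsymbol\xi^\pm$ for the two vectors of degrees and $\bar{\boldsymbol\xi}$ for their average. Define
$$H=M\sum_{\text{pairs}}J+\sum_{\ell=0}\mathbb E[\ell(\boldsymbol\xi^+)\ell(\boldsymbol\xi^-)]+\sum_{\xi\eta=0}\mathbb E[\xi^+\eta^-],$$
where the last two sums range over the constraints. This is a path functional. We have
$$\ell(\boldsymbol\xi^+)\ell(\boldsymbol\xi^-)=\ell(\bar{\boldsymbol\xi})^2-\tfrac14\big(\ell(\boldsymbol\xi^+)-\ell(\boldsymbol\xi^-)\big)^2,$$
and by Proposition 6.2 the last square has expectation $\lesssim\sum J$. So for a large enough integer $M$,
$$H\ge\sum J+\sum\mathbb E[\ell(\bar{\boldsymbol\xi})^2]+\sum\mathbb E[\xi^+\eta^-].$$

Every term on the right is nonnegative. In particular $H\ge\sum_\xi\|\xi^+-\xi^-\|^2$. Replacing $\xi^-$ or $\bar\xi$ by $\xi^+$ therefore changes each violation by $O(\sqrt H)$. Since $H$ is bounded, we also have $H\lesssim\sqrt H$, and (1) follows by the Cauchy–Schwarz inequality.

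For (2), apply the converse part of Proposition 6.2 to each pair. Every term of $H$ then vanishes. ∎

**Proof of Proposition 7.1.** In each part, $\varepsilon$ denotes the violation of the system constructed.

*Part (1).* Write $\Gamma=\Gamma_1\cup\dots\cup\Gamma_I$, where the polytope $\Gamma_i$ has vertices $v_{ik}$. Introduce variables $\theta_{ik}$ and impose
$$\sum\theta_{ik}=1,\qquad \boldsymbol\xi=\sum\theta_{ik}v_{ik},\qquad \theta_{ik}\theta_{i'k'}=0\quad(i\ne i').$$
A vector in $\Gamma$ extends to a solution, by barycentric coordinates in fixed triangulations.

For the error bound, put $\theta_i=\sum_k\theta_{ik}$. It suffices to prove the pointwise inequality
$$\operatorname{dist}(\boldsymbol\xi,\Gamma)\lesssim\Big|1-\sum\theta_i\Big|+\Big\|\boldsymbol\xi-\sum\theta_{ik}v_{ik}\Big\|_\infty+\sum_{i\ne i'}\theta_i\theta_{i'}.$$
It is trivial if $\sum\theta_i<1/2$. Otherwise some $\theta_j\ge1/(2I)$, so $\sum_{i\ne j}\theta_i\le2I\sum_{i\ne i'}\theta_i\theta_{i'}$. The point $\theta_j^{-1}\sum_k\theta_{jk}v_{jk}$ lies in $\Gamma_j$. In each coordinate it differs from $\sum\theta_{ik}v_{ik}$ by at most $|1-\theta_j|+\sum_{i\ne j}\theta_i$. This gives the inequality.

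*Part (2).* Impose $B\in\{0,1\}$ and $\mathcal L(\xi)=\mathcal L(B)^*$. By (2.1), every constant extends to a solution. In general, round $B$ to the nearest bit, and let $c$ be the mean of that bit. Then $\mathbb E|\xi-c|=\Delta(\mathcal L(\xi),\delta_c)\lesssim\varepsilon$.

*Part (3).* Introduce $\gamma,\gamma',\eta'$ with
$$\mathcal L(\gamma)=\mathcal L(\eta)^*,\qquad \gamma'=\lambda\gamma,\qquad \mathcal L(\eta')=\mathcal L(\gamma')^*.$$
By (2.1), suitable $\gamma,\gamma'$ exist exactly when $S_{\eta'}=\lambda S_\eta$. Scaling by $\lambda$ and conjugation do not increase $\Delta$, so in general $\int|S_{\eta'}-\lambda S_\eta|\lesssim\varepsilon$. In the same way, introduce $\xi'$ with $S_{\xi'}=(1-\lambda)S_\xi$. Using part (1), impose
$$\min(\xi',\eta')=0,\qquad \zeta=\max(\xi',\eta').$$
The error bound follows from the identities
$$S_{\max(\xi',\eta')}+S_{\min(\xi',\eta')}=S_{\xi'}+S_{\eta'},\qquad \int_0^1 S_{\min(\xi',\eta')}=\mathbb E\min(\xi',\eta').$$

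Conversely, suppose $\zeta$ has the mixture law. Draw a bit $B$ with $\Pr[B=1\mid\zeta]=\lambda\frac{d\mathcal L(\eta)}{d\mathcal L(\zeta)}(\zeta)$. Then $\eta'=B\zeta$ and $\xi'=(1-B)\zeta$ have the required properties.

*Part (4).* Impose
$$\zeta\in\{\zeta'/b,\ (1+\zeta')/b\},\qquad \mathcal L(\zeta)=\tfrac12\mathcal L(\xi)+\tfrac12\mathcal L(\zeta').$$
If $\xi\in\mathcal C$, choose $k\ge0$ independently with probability $2^{-k-1}$. Obtain $\zeta$ and $\zeta'$ by deleting the first $k$ and $k+1$ digits of $\xi$. These satisfy both conditions.

For the error bound, let $\phi=\operatorname{dist}(\cdot,\mathcal C)$. It is 1-Lipschitz, and $\phi((j+u)/b)\le\phi(u)/b$ for $j=0,1$. Hence
$$\tfrac12\mathbb E\phi(\xi)+\tfrac12\mathbb E\phi(\zeta')\le\mathbb E\phi(\zeta)+O(\varepsilon)\le\tfrac1b\mathbb E\phi(\zeta')+O(\varepsilon).$$
Thus $\mathbb E\phi(\xi)\lesssim\varepsilon$. ∎

**Proof of Theorem 7.2.**

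*Step (1): packing a configuration into one number.* Let there be $Q$ states, coded by $\Sigma=\{0,1/Q,\dots,(Q-1)/Q\}$, with initial state $0$. The set of configurations is $\mathcal X=\Sigma\times\mathcal C^r$. It lies in
$$\mathcal Y=\Sigma\times\Big(\big[0,\tfrac1{2b}\big]\cup\big[\tfrac1b,\tfrac3{2b}\big]\Big)^r.$$
This is a union of disjoint compact boxes, one for each choice of state and top bits.

Pushing a bit $j$ is the map $u\mapsto(j+u)/b$, and popping it is $u\mapsto bu-j$. So the step map $\Phi$ and the indicator $\mathrm{halt}$ of the halting state extend to $\mathcal Y$ as maps that are rational and affine on each box. In particular they are Lipschitz on $\mathcal Y$.

Define
$$\Pi(X_0,\dots,X_r)=X_0+\frac1Q\sum_{i=1}^r2^{i-1}X_i.$$
On $\mathcal X$ we have $Q\,\Pi=\sum_{k\ge0}D_kb^{-k}$. Here $D_0$ is the number of the state, and for $k\ge1$ the digit $D_k\in\{0,\dots,2^r-1\}$ records the $k$-th bits of all stacks. The terms after position $k$ sum to less than $b^{-k}/2$. Thus $\Pi(\mathcal X)\subseteq[0,1]$.

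Suppose two configurations first differ at position $k$. Their images differ by at least $b^{-k}/(2Q)$, while their coordinates differ by at most $2b^{-k}$. So $\Pi$ has a Lipschitz inverse on $\Pi(\mathcal X)$.

Extend $\Pi\circ\Phi\circ\Pi^{-1}$ and $\mathrm{halt}\circ\Pi^{-1}$ to Lipschitz functions $g,\psi:[0,1]\to[0,1]$, linearly across gaps and constantly at the ends. Choose a rational $\lambda\in(0,1)$ with $\lambda\operatorname{Lip}(g)\le1/2$.

*Step (2): the system.* The variables are $a_1,\dots,a_d$, $X=(X_0,\dots,X_r)$, $\iota$, $\zeta$, $\zeta'$ and $\chi$. Using Proposition 7.1, impose:

- (i) $X\in\mathcal Y$, $\ \zeta=\Pi(X)$, $\ \zeta'=\Pi(\Phi(X))$ and $\chi=\mathrm{halt}(X)$;
- (ii) $X_1,\dots,X_r\in\mathcal C$;
- (iii) $\iota=\Pi(0,a_1,\dots,a_d,0,\dots,0)$;
- (iv) $\mathcal L(\zeta)=(1-\lambda)\mathcal L(\iota)+\lambda\mathcal L(\zeta')$.

Condition (i) says that $(X,\zeta,\zeta',\chi)$ lies in a finite union $\Gamma$ of rational polytopes in the unit cube.

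For part (1) of the theorem, set $a_i=c_i$. Let $X$ be the configuration after $k$ steps, where $k\ge0$ has probability $(1-\lambda)\lambda^k$. Define the other variables by (i) and (iii). Then (ii) and (iv) hold, and $\mathbb E\chi=\Pr[k\ge\tau(c)]=\lambda^{\tau(c)}$.

*Step (3): stability.* The quantity $|\zeta'-g(\zeta)|+|\chi-\psi(\zeta)|$ is a Lipschitz function of $(X,\zeta,\zeta',\chi)$. On $\Gamma$ it is a Lipschitz function of $X\in\mathcal Y$ that vanishes on $\mathcal X$. Hence it is pointwise
$$\lesssim\operatorname{dist}\big((X,\zeta,\zeta',\chi),\Gamma\big)+\sum_{i=1}^r\operatorname{dist}(X_i,\mathcal C).$$
Taking expectations,
$$\mathbb E|\zeta'-g(\zeta)|+\mathbb E|\chi-\psi(\zeta)|\lesssim\varepsilon.\tag{9.4}$$

Let $\iota_c=\Pi(0,c_1,\dots,c_d,0,\dots,0)$ and $\varepsilon'=\varepsilon+\sum_i\mathbb E|a_i-c_i|$. By (iii), $\mathbb E|\iota-\iota_c|\lesssim\varepsilon'$. Consider the map on laws
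$$\Psi(\nu)=(1-\lambda)\delta_{\iota_c}+\lambda\,g_\#\nu,$$
where $g_\#\nu$ is the image of $\nu$ under $g$. By the choice of $\lambda$, it is $\frac12$-Lipschitz for $\Delta$. Its fixed point is
$$\nu_c=\sum_{k\ge0}(1-\lambda)\lambda^k\delta_{g^k(\iota_c)}.$$
By (iv) and (9.4), $\Delta(\mathcal L(\zeta),\Psi(\mathcal L(\zeta)))\lesssim\varepsilon'$. Therefore
$$\Delta(\mathcal L(\zeta),\nu_c)\le O(\varepsilon')+\tfrac12\Delta(\mathcal L(\zeta),\nu_c),$$
so $\Delta(\mathcal L(\zeta),\nu_c)\lesssim\varepsilon'$. Finally, $\psi$ is Lipschitz and $\int\psi\,d\nu_c=\lambda^{\tau(c)}$. Together with (9.4), this proves part (2). ∎

**Proof of Theorem 4.1.**

*(1) implies (2).* The set $D$ is clearly nonempty and convex. Let $F_n$ be the set of $\mu\in\mathcal M_n$ such that
$$\langle w,\mu\rangle\ge v_k(w)-\frac3k\sum_{p,q}|w_{pq}|\qquad\text{for all }3\le k\le n.$$
These are computable, nested rational polytopes. By Proposition 3.2 their intersection is $F(w)$. By compactness, $D$ is the intersection of their projections. The open rational boxes that miss one of these projections can be enumerated, and their union is the complement of $D$.

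*(2) implies (1).* For a code $c=[\alpha]$, put $\beta(c)=\sum_k\alpha_k2^{-k}$. Consider the following machine with inputs $c_1,\dots,c_d$. At stage $k$ it has read $k$ bits of each input. These determine a closed cube of side $2^{-k}$ containing the point $(\beta(c_i))_i$. The machine halts if that cube lies in one of the first $k$ boxes enumerating the complement of $D$. It runs forever exactly when $(\beta(c_i))_i\in D$.

Take the system of Theorem 7.2 for this machine. Add the conditions that $\chi=0$ and that each $a_i$ is a constant in $\mathcal C$. By Theorem 7.2, the constants that occur in solutions are exactly the inputs on which the machine runs forever.

It remains to convert $a_i$ into $\beta(a_i)$. Add variables $U,U_0,U_1$ with
$$U_j=(j+U)/b,\qquad \mathcal L(U)=\tfrac12\mathcal L(U_0)+\tfrac12\mathcal L(U_1).$$
This is a fixed-point equation for a $\frac1b$-contraction on laws. Its unique solution is the law of $[\alpha]$ for independent fair bits $\alpha_k$. That law has no atoms. The code respects lexicographic order, so $\Pr[U\le c]=\beta(c)$ for $c\in\mathcal C$. Add variables $B_i,s_i$ with
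$$(B_i=1,\ U\le a_i)\ \text{ or }\ (B_i=0,\ U\ge a_i),\qquad \mathcal L(s_i)=\mathcal L(B_i)^*.$$
By (2.1), in any solution $s_i$ is the constant $\beta(a_i)$. Hence the vectors $(\mathbb Es_i)_i$ of solutions are exactly the points of $D$.

Apply Theorem 6.4, and let $s_i^+=\mathrm{out}_{p_i}$. The predicates $p_i$ are distinct by construction. We have $H\ge0$ on $\mathcal P$. Every point of $D$ equals $(t_{p_i})_i$ for a kernel with $H=0$, so in particular $\min_{\mathcal P}H=0$.

Conversely, a minimizer of $H$ on $\mathcal P$ is a finite convex combination of limits $\lim_kt(W_k)$ with $H(W_k)\to0$. For each such sequence, the joint laws of the assignments $(\xi^+)$ have a weakly convergent subsequence. Violations are continuous under weak convergence, so the limit is a solution. Its vector $(\mathbb Es_i)_i$ lies in $D$. Since $D$ is convex, the minimizers of $H$ project exactly onto $D$.

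Proposition 6.1 now gives an integer matrix $w$ such that $F(w)$ projects onto $D$ in the coordinates $\mu_{op_1},\dots,\mu_{op_d}$. ∎

**Proof of Theorem 4.2.** By Proposition 3.2(2), a strict inequality between $v_\infty(w)$ and $c$ can be verified in finite time. So the problems in (1) and (2) belong to $\Pi_1$.

Fix an effective enumeration of the input-free programs with outputs in $\{0,1,2\}$. Encode the index $e$ by the rational number $c_e=[1^e000\cdots]$. Take a machine that, on input $(c_e,j/b)$ with $j\in\{0,1\}$, simulates program $e$ and halts exactly when that program stops with an output different from $j$. Denote its halting time by $\tau(e,j)$.

To the system of Theorem 7.2, add a variable $s$ with the conditions that $s$ is constant, $s\in\{0,1\}$, and $a_2=s/b$. Let $H$ be given by Theorem 6.4, and let $s^+=\mathrm{out}_p$. Add one more predicate $A$, which does not occur in $H$. Together with $o$, these are the $K$ predicates. None of them depends on $e$.

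Define the path functional
$$H_e=H+\mathbb E[(a_1^+-c_e)(a_1^--c_e)].$$
Put $\bar a_1=(a_1^++a_1^-)/2$. Since $\|a_1^+-a_1^-\|^2\le H$,
$$H_e\ge\tfrac34H+\|\bar a_1-c_e\|^2\ge0.$$
So the violation of $(\xi^+)$ and the quantity $\mathbb E|a_1^+-c_e|$ are both $\lesssim\sqrt{H_e}$. By the conditions on $s$ and Theorem 7.2(2), every kernel admits $j\in\{0,1\}$ with
$$\mathbb E|s^+-j|+\big|\mathbb E\chi^+-\lambda^{\tau(e,j)}\big|\lesssim\sqrt{H_e}.\tag{9.5}$$
The constant is independent of $e$. Conversely, for every $e$ and $j$, Theorems 7.2(1) and 6.4(2) give a kernel with
$$H_e=0,\qquad s^+=j,\qquad \chi^+=\chi^-\in\{0,1\},\qquad \mathbb E\chi^+=\lambda^{\tau(e,j)}.\tag{9.6}$$

*Part (1).* Let $L_e=H_e+\mathbb E\chi^+\ge0$. If program $e$ does not output $2$, then $\tau(e,j)=\infty$ for some $j$, and (9.6) gives $\min_{\mathcal P}L_e=0$. If it outputs $2$, both halting times are finite, and (9.5) bounds $L_e$ away from $0$. Let $(w,c)$ be computed from $L_e$ by Proposition 6.1. Then $v_\infty(w)\ge c$ exactly when program $e$ does not output $2$, which is a $\Pi_1$-complete condition.

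*Part (2).* Restrict attention to programs whose only possible output is $2$. Define
$$Z=\iint A(x,y)\big(\chi^-(x)+\chi^+(y)-1\big)=\mathbb E[\chi^-\,\mathrm{out}_A]+\mathbb E[\mathrm{in}_A\,\chi^+]-t_A.$$
This is a path functional. Since $u+v-1\le uv$ on $[0,1]^2$ and $0\le A\le1$, we have $Z\le\mathbb E\chi^-\cdot\mathbb E\chi^+$.

Suppose program $e$ never stops. Then (9.5) gives $\mathbb E\chi^+\lesssim\sqrt{H_e}$, and also $\mathbb E\chi^-\le\mathbb E\chi^++\sqrt H\lesssim\sqrt{H_e}$. So there is an integer $C$, independent of $e$, such that
$$L'_e:=CH_e-Z\ge0\quad\text{on all kernels.}$$
Suppose instead that program $e$ stops. Take the kernel (9.6), and set $A(x,y)=\chi^+(x)\chi^+(y)$. Then $L'_e=-\lambda^{2\tau(e,j)}<0$.

Let $(w,c)$ be computed from $L'_e$ by Proposition 6.1. Then $v_\infty(w)\le c$ exactly when program $e$ never stops.

*Part (3).* Suppose program $e$ outputs $j_0\in\{0,1\}$. Then $\min_{\mathcal P}L_e=0$ and $\tau(e,1-j_0)<\infty$. Along any sequence of kernels with $L_e\to0$, the bit $j$ in (9.5) must eventually equal $j_0$. Hence $t_p=\mathbb Es^+\to j_0$. It follows that $t_p=j_0$ at every minimizer of $L_e$ on $\mathcal P$.

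By Proposition 6.1, $\mu_{op}=j_0$ throughout $F(w)$, for a matrix $w$ computable from $e$. An algorithm as in (3) would therefore separate the programs that output $0$ from those that output $1$, contrary to Kleene's theorem. ∎

**Proof of Corollary 4.3.** Suppose $\mu_{op}=j\in\{0,1\}$ throughout $F(w)$. By renaming symmetry, the probability in (2) equals $\mathbb E\mu_{op}(\omega)$. By Proposition 3.2(3), it tends to $j$. Rounding the answer to (2), or the $op$-coordinate of the answer to (1), therefore returns $j$. This contradicts Theorem 4.2(3). ∎

**Proof of Proposition 4.4.** The proof of Proposition 3.2(1) applies to symmetric kernels, with one random bit for each predicate and unordered pair. For such kernels $\mathrm{in}_p=\mathrm{out}_p$, so $\mu(W)$ is an average of the displayed points. Each displayed point comes from the constant kernel $p\equiv d_p$. By Carathéodory's theorem, their convex hull is compact and has an explicit first-order definition over the reals. Decidability follows from Tarski's theorem. ∎

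**Proof of Proposition 5.1.** Take an optimal world on $[2k]$ and rename its objects uniformly at random. Any $k$ ground atoms over $[n]$ involve at most $2k$ objects. Inject these objects into $[2k]$, and give the atoms the resulting distribution. It does not depend on the injection, so these distributions are consistent. Their value is $v_{2k}(w)$. Hence $r_n(w)\ge v_{2k}(w)$.

Suppose $v_{2k}(w)=v_\infty(w)$. Then an optimal world on any $n\ge2k$ objects has value $v_{2k}(w)$. This value is the average over its restrictions to $2k$ objects, and each restriction has value at most $v_{2k}(w)$. So every restriction is optimal.

Color each pair $x<y$ by the $2K$ truth values $p(x,y)$ and $p(y,x)$. For large $n$, Ramsey's theorem [8] gives $2k$ objects whose pairs all have one color. The restriction to them is an ordered world. Thus $v_{\rm ord}(w)=v_\infty(w)$, contrary to the hypothesis. ∎

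**Proof of Corollary 5.2.** Suppose that for every integer matrix $w$, some $O_k$ has supremum $v_\infty(w)$. Then $v_\infty(w)\le c$ holds exactly when some $O_k$ lies in the half-space $\langle w,\mu\rangle\le c$. Each of these containments is decidable by Tarski's theorem. So the valid inequalities would be computably enumerable, contradicting Theorem 4.2(2). ∎
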